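# A Zero-One Law for Geometric Coresets on Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which geometric problems of fixed dimension have small coresets in the sliding window model. We consider sums $\sum_p f(p,x)$, where $f$ is any continuous semialgebraic cost and the points have $O(\log\Delta)$-bit coordinates. There is exactly one obstruction, a one-dimensional pattern that we call a *threshold*. If $f$ contains no threshold, a deterministic algorithm maintains a $(1\pm\epsilon)$-coreset of the last $W$ points while storing $2^{O(\sqrt{\log\Delta})}\epsilon^{-2}\log^6W$ points. Otherwise even a randomized $W$-approximation needs $\Omega(W)$ bits, already for $\Delta=\mathrm{poly}(W)$. The exponent $\sqrt{\log\Delta}$ is optimal, and it is decidable which case holds.

We also prove a zero-one law for insertion-only streams, where the obstruction is a *spike*. Together the two laws identify exactly when subpolynomial coresets carry over from insertion-only streams to sliding windows. For a broad subclass of costs, including projective clustering, we obtain polylogarithmic space.

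## 1 Introduction

In the sliding window model [DGIM02], an algorithm reads a stream and must answer questions about its last $W$ elements without storing them. For geometric data the usual summary is a *coreset*, a small weighted subset that preserves the cost of every candidate solution.

When points never expire, merge-and-reduce [BS80, AHV04] turns offline coresets into streaming coresets. Braverman, Lang, Levin and Monemizadeh [BLLM15] sought an equally general method for sliding windows. They transferred two constructions for $k$-median and $k$-means, and presented this as a first step on Problem 20 of the List of Open Problems in Sublinear Algorithms [Sub]. That problem asks how the insertion-only, insertion-deletion and sliding window models are related. Later work has given nearly optimal bounds for particular objectives, but to our knowledge the general question has remained open:

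> *Which geometric problems have small coresets on sliding windows, and when does an insertion-only coreset imply one?*

We answer this question for all continuous semialgebraic costs in fixed dimension.

### 1.1 Our Contribution

**A zero-one law for sliding windows.** A point $p$ pays $f(p,x)$ for a query $x$, and $f$ may be given by any first-order formula over the reals. Informally, $f$ contains a *threshold* if there are an arc of points and an arc of queries such that each query charges its own point far more than all earlier points. It contains a *spike* if each query charges its own point far more than all other points. Theorems 16 and 21 give the following classification. The upper bounds omit factors polynomial in $1/\epsilon$ and in the logarithm of the number of points.

| The cost contains | Insertion-only space | Sliding window space | Example |
|---|---|---|---|
| no threshold | $2^{O(\sqrt{\log\Delta})}$ | $2^{O(\sqrt{\log\Delta})}$ | distance to $k$ flats |
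| a threshold, no spike | $\Delta^{o(1)}$ | $\Delta^{\Omega(1)}$ | $\max(0,p-x)$ on the line |
| a spike | $\Delta^{\Omega(1)}$ | $\Delta^{\Omega(1)}$ | $\max(0,x_2-\lvert p-x_1\rvert)$ |

The upper bounds are deterministic $(1\pm\epsilon)$-coresets. The lower bounds hold for arbitrary randomized data structures with polynomial error. Thus no cost has sliding window complexity such as $2^{(\log\Delta)^{2/3}}$. One might expect the first row to be polylogarithmic, but an explicit planar cost in that row needs $2^{\Omega(\sqrt{\log\Delta})}$ bits (Theorem 17).

**Relations between the models.** The second row shows that the transfer sought in [BLLM15] cannot hold for every coreset construction, and that a threshold is the only way it can fail. A threshold also rules out insertion-deletion algorithms. Hence a subpolynomial insertion-deletion algorithm for $f$, even a randomized one with a large approximation factor, implies a deterministic $(1\pm\epsilon)$-coreset on sliding windows.

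**Polylogarithmic space.** For costs written without division, Theorem 18 gives polylogarithmic space. This covers fitting $k$ flats or $k$ spheres, under powers of the distance or under the Huber and Tukey losses.

**Technique.** Space is governed by finite sequences of points called ladders. A long ladder can be as scattered as a Cantor set, and the difficulty is to extract an algebraic arc from it. We rescale the space of polynomials on the ladder and pass to a Hausdorff limit, in which the cost becomes a closed semialgebraic relation. Either this relation contains an arc that lifts to a threshold, or it has boundedly many distinct fibers. In the second case a constant fraction of every ladder lies very near an algebraic hypersurface. A volume argument limits how often this can be repeated.

**Scope.** The laws concern summaries that answer cost queries, as coresets do. Finding only an optimal query may be easier. The constants depend on $f$, and we do not estimate them. We do not prove a converse for the insertion-deletion model.

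### 1.2 Related Work

Clustering on sliding windows was first studied by Babcock, Datar, Motwani and O'Callaghan [BDMO03]. Smooth histograms [BO07] do not apply to it directly, and polylogarithmic space was achieved in [BLLM15]. The bounds were improved in [BEL+20, EMMZ22] and made nearly optimal by Woodruff, Zhong and Zhou [WZZ23]. Braverman et al. [BDM+20] showed that coresets valid for all suffixes can be combined by merge-and-reduce, and our algorithm follows their scheme. Zero-one laws on sliding windows are known for sums of functions of item frequencies [BOR15].

Offline coreset size is controlled by total sensitivity [LS10, FL11]. For projective clustering on a grid, offline coresets are due to Edwards and Varadarajan [EV05], Varadarajan and Xiao [VX12], and Tukan et al. [TWZ+22]. Brakensiek and Guruswami [BG25] characterize the sparsification of set systems by non-redundancy and chain length. Khanna, Putterman and Sudan treat real-valued families (see [BPSV26, Section 6.1]). Our matchings and ladders are parameters of this kind. Our contribution is to determine how they can grow for geometric costs.

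Several tools are borrowed. Lemma 12 is an ordered form of the peeling argument of [VX12], and Lemma 13 uses discrepancy halving [CM96]. Determinant potentials appear in online row sampling [CMP16]. Lemma 15 adapts the lower bound for the maximum in [DGIM02]. Thresholds are a quantitative form of the order property from model theory, and the curved-or-flat alternative in Lemma 20 is in the spirit of [PS98].

**Outline.** Section 2 gives definitions. Section 3 proves the law for sliding windows, and Section 4 the law for insertion-only streams. Three proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Costs, Ladders and Thresholds

A set is *semialgebraic* if it is defined by a first-order formula over $(\mathbb R,+,\times,<)$. It is semialgebraic *over $\mathbb Q$* if the constants in the formula are rational. A map is semialgebraic if its graph is.

**Definition 1 (Cost and coreset).** A *cost* is a function $f:\mathbb R^d\times\mathbb R^e\to[0,\infty)$ that is semialgebraic over $\mathbb Q$ and continuous in its first argument. For a weighted multiset $P$, let $\mathrm{cost}(P,x)=\sum_{p\in P}w_pf(p,x)$. A weighted subset $S$ of $P$ is an *$\epsilon$-coreset* if $|\mathrm{cost}(S,x)-\mathrm{cost}(P,x)|\le\epsilon\,\mathrm{cost}(P,x)$ for all $x$.

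Queries can be restricted to a semialgebraic set by putting $f=0$ elsewhere. Input points are rational with *height* at most $\Delta$, meaning that all numerators and denominators are at most $\Delta$ in absolute value. We assume $\Delta,W\ge2$ and $0<\epsilon<1$, and write $h=\log\Delta$. Logarithms are binary.

**Definition 2 (Ladder and matching).** Let $\lambda\ge2$. Points $p_1,\dots,p_m$ form a *$\lambda$-ladder* if there are queries $x_i$ with $f(p_i,x_i)>0$ and
$$\lambda f(p_j,x_i)<f(p_i,x_i)\qquad\text{for all }j<i.$$
They form a *$\lambda$-matching* if this holds for all $j\ne i$. The largest sizes of such sequences of height at most $\Delta$ are $L(\lambda,\Delta)$ and $M(\lambda,\Delta)$, respectively.

The points of a ladder are distinct, and both properties pass to subsequences.

**Definition 3 (Threshold and spike).** The cost $f$ *contains a threshold* if there are maps $p(\tau,u)$ and $x(\tau,u)$ on $(0,1)\times[0,1]$, semialgebraic over $\mathbb Q$, such that
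$$f\big(p(\tau,u),x(\tau,v)\big)<\tau\, f\big(p(\tau,v),x(\tau,v)\big)\tag{1}$$
whenever $u\le v-\tau$. It *contains a spike* if (1) can be made to hold whenever $|u-v|\ge\tau$.

For example, $\max(0,p-x)$ contains the threshold $p=u$, $x=v-\tau$. It contains no spike because it is monotone in $p$.

### 2.2 The Streaming Models

The current input $P$ consists of all points seen in the insertion-only model, and of the last $W$ points in the sliding window model. In the insertion-deletion model it consists of the points inserted and not yet deleted. An algorithm *$A$-approximates* $f$ if, given a query $x$ at any time, it returns with probability at least $2/3$ a value between $\mathrm{cost}(P,x)/A$ and $A\,\mathrm{cost}(P,x)$.

In the index problem, Alice holds $m$ bits and Bob must recover the $i$-th from one message. This takes $\Omega(m)$ bits, even with randomization and even if Bob knows all later bits [MNSW98].

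### 2.3 Semialgebraic Sets

We use quantifier elimination, Tarski's decision procedure, cell decomposition and dimension freely [BCR98, vdD98]. A *family* is the collection of fibers of one semialgebraic set. We also need four facts.

- **(F1)** A semialgebraic function of $t\in(0,1)$ is piecewise continuous. For some $C>0$ it is at most $t^{-C}$ for all small $t$ [BCR98].
- **(F2)** A family of nonempty sets has a semialgebraic choice function. A semialgebraic equivalence relation has a semialgebraic set of representatives, uniformly in parameters. Both are over $\mathbb Q$ if the data are. The finite members of a family have bounded size [vdD98].
- **(F3)** Given a family of subsets of a fixed cube, all Hausdorff limits of sequences of closures of its nonempty members belong to a single semialgebraic family [Brö92, LiS04].
- **(F4)** Any $n$ integer polynomials of bounded degree in a bounded number of variables realize $n^{O(1)}$ sign vectors, and these can be listed in polynomial time [BPR06].

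## 3 Geometric Coresets on Sliding Windows

We first show that a cost without a threshold has only short ladders. We then turn short ladders into an algorithm and long ladders into a lower bound.

### 3.1 Concentration

Fix a degree $D$, and let $\phi(p)\in\mathbb R^K$ list the monomials in $p$ of degree at most $D$. A nonempty subset $S'$ of a finite set $S$ is a *$\kappa$-slab* of $S$ if some polynomial $Q$ of degree at most $D$ satisfies
$$|Q(p)|<\kappa\max_{S}|Q|\qquad\text{for all }p\in S'.$$

**Lemma 4.** *There is a function $\Psi$ on nonempty sets of points of height at most $\Delta$, with $0\le\Psi\le C_1h$ for a constant $C_1$, such that every $\kappa$-slab $S'$ of $S$ satisfies*
$$\Psi(S')\le\Psi(S)-\min\{h,\ \log(1/(K\kappa))\}.$$

**Proof.** Let $r(S)\ge1$ be the rank of $\phi(S)$. Let $V(S)$ be the largest $r(S)$-dimensional volume of a parallelepiped spanned by vectors of $\phi(S)$. Its square is a nonzero Gram determinant of height $\Delta^{O(1)}$, so $|\log V(S)|\le Ch$ for a constant $C\ge1$. Put
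$$\Psi(S)=\log V(S)+3Ch\cdot r(S).$$
If $r(S')<r(S)$, then $\Psi$ drops by at least $Ch$.

Otherwise let $p_1,\dots,p_r\in S'$ attain $V(S')$, and let $p^*\in S$ maximize $|Q|$. Write $\phi(p^*)=\sum_kc_k\phi(p_k)$. Then $Q(p^*)=\sum_kc_kQ(p_k)$, so some $|c_k|$ is at least $1/(K\kappa)$. Replacing $p_k$ by $p^*$ multiplies the volume by $|c_k|$. Hence $V(S)\ge V(S')/(K\kappa)$. ∎

**Definition 5.** A cost is *concentrated* if there are $D$, $m_0$ and $c,\eta>0$ such that, for all large $\lambda$, every $\lambda$-ladder $S$ with $|S|\ge m_0$ has a $\lambda^{-c}$-slab of size at least $\eta|S|$.

**Lemma 6.** *If $f$ is concentrated, then $L(\lambda,\Delta)\le2^{O(1+h/\log\lambda)}$ for all large $\lambda$.*

**Proof.** Replace the ladder by such a slab until fewer than $m_0$ points remain. By Lemma 4 there are $O(1+h/\log\lambda)$ steps, and each keeps an $\eta$-fraction of the points. ∎

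### 3.2 Limit Relations

Fix a quantifier-free formula for the condition $f(p,x)\le\rho$, with integer polynomials $Q_1,\dots,Q_q$ in $(p,x,\rho)$. Call a sign vector *low* if it satisfies the formula. Let $D$ bound the degrees of the $Q_l$. All distances in this subsection are in the maximum norm.

A *frame* is a tuple $F=(r_1,\dots,r_K)$ of points of $\mathbb R^d$, with repetitions allowed. It gives bounded coordinates to points and queries:

- A vector $a\in\mathcal A=[-1,1]^K$ is a *coordinate vector* of $p$ if $\phi(p)=\sum_ka_k\phi(r_k)$.
- The vector $b^l(x,\rho)$ is $(Q_l(r_k,x,\rho))_{k\le K}$, scaled to norm one unless it is zero. The tuple $b(x,\rho)=(b^1,\dots,b^q)$ lies in the compact set $\mathcal B=\{y\in\mathbb R^K:\|y\|\in\{0,1\}\}^q$.

Then $Q_l(p,x,\rho)$ has the sign of $\langle a,b^l(x,\rho)\rangle$.

For $\kappa>0$, let $\mathrm{Low}_\kappa$ consist of the pairs $(a,b)\in\mathcal A\times\mathcal B$ such that $|\langle a,b^l\rangle|\ge\kappa\|b^l\|$ for all $l$ and the signs of these inner products form a low vector. This set is compact and does not depend on the frame. The union $\mathrm{Low}=\bigcup_\kappa\mathrm{Low}_\kappa$ is open in $\mathcal A\times\mathcal B$, because a small perturbation within $\mathcal B$ leaves zero blocks equal to zero.

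Let $\mathrm{High}(x,\rho)$ be the set of coordinate vectors of points $p$ with $f(p,x)>\rho$. It shrinks as $\rho$ grows. Call $(x,\sigma)$ *$(\delta,\Lambda)$-sharp* if every point of $\mathrm{High}(x,\sigma)$ is within $\delta$ of a point of $\mathrm{High}(x,\Lambda\sigma)$. Define
$$\mathcal D(F,\delta,\Lambda)=\{(a,b(x,\rho)):\ 0<\rho\le\sigma,\ \ (x,\sigma)\text{ is }(\delta,\Lambda)\text{-sharp},\ \ a\in\mathrm{High}(x,\sigma)\}.$$
These sets form a semialgebraic family, and each is disjoint from $\mathrm{Low}$.

A *limit relation* is a Hausdorff limit $H$ of closures of nonempty sets $\mathcal D(F_\nu,\delta_\nu,\Lambda_\nu)$ with $\delta_\nu\to0$ and $\Lambda_\nu\to\infty$. It is compact and, since $\mathrm{Low}$ is open, disjoint from $\mathrm{Low}$. By (F3), all limit relations belong to one semialgebraic family.

**Lemma 7.** *Let $F_\nu$ be frames and let $\lambda_\nu\to\infty$. Suppose that the sets*
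$$Z_\nu=\{(a,b(x,\rho)):\ \rho>0,\ a\in\mathrm{High}(x,\lambda_\nu\rho)\},$$
*formed in the frames $F_\nu$, are nonempty. After passing to a subsequence, some limit relation contains every accumulation point of every sequence $z_\nu\in Z_\nu$.*

**Proof.** Choose integers $n=n_\nu\to\infty$ so slowly that $\Lambda=\lambda_\nu^{1/n^K}\to\infty$. Partition $\mathcal A$ into $n^K$ cubes of side $\delta=2/n$.

Let $a\in\mathrm{High}(x,\lambda_\nu\rho)$. The sets $\mathrm{High}(x,\Lambda^t\rho)$, for $t=0,\dots,n^K$, are nested and contain $a$. So two consecutive ones meet exactly the same cubes. If $t$ is the first of the two indices, then $(x,\Lambda^t\rho)$ is sharp. Thus $Z_\nu\subseteq\mathcal D(F_\nu,\delta,\Lambda)$. A subsequence of the closures converges, because the nonempty compact subsets of $\mathcal A\times\mathcal B$ form a compact space. ∎

**Lemma 8.** *Let $H$ be a limit relation, and let $(a(u),b(u))$, $u\in[0,1]$, be a continuous semialgebraic arc in $H$. If $(a(u),b(v))\notin H$ for all $u<v$, then $f$ contains a threshold. If this holds for all $u\ne v$, then $f$ contains a spike.*

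**Proof.** Fix $\tau$. Let $T$ be the set of pairs $(u,v)$ with $u\le v-\tau$ in the first case and $|u-v|\ge\tau$ in the second. The compact set $\{(a(u),b(v)):(u,v)\in T\}$ is at distance more than $3\gamma$ from $H$ for some $\gamma>0$. Choose $\mathcal D=\mathcal D(F,\delta,\Lambda)$ at Hausdorff distance less than $\gamma$ from $H$, with $\delta<\gamma$ and $\Lambda>1/\tau$.

Call $(p,a,x,\rho,\sigma)$ a *witness for $v$* if:

- $0<\rho\le\sigma$, and $(x,\sigma)$ is sharp;
- $f(p,x)>\Lambda\sigma$, and $a$ is a coordinate vector of $p$;
- $(a,b(x,\rho))$ is within $2\gamma$ of $(a(v),b(v))$.

Every $v$ has a witness: take a point of $\mathcal D$ within $\gamma$ of $(a(v),b(v))$ and apply sharpness.

Let $(u,v)\in T$, and take witnesses $(p,a,x,\rho,\sigma)$ for $u$ and $(p',a',x',\rho',\sigma')$ for $v$. The pair $(a,b(x',\rho'))$ is within $2\gamma$ of $(a(u),b(v))$. It is therefore farther than $\gamma$ from $H$, and so it is not in $\mathcal D$. Hence
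$$f(p,x')\le\sigma'<\tau f(p',x').$$

It remains to make these choices uniformly in $\tau$. Being a witness for $v$ is expressed by one formula over $\mathbb Q$ with a tuple $\pi$ of real parameters, namely $F,\delta,\Lambda,\gamma$ and the constants defining the arc. By (F2) there are maps $p(\pi,v)$ and $x(\pi,v)$ over $\mathbb Q$ that come from a witness whenever one exists, and are zero otherwise. We have shown that for every $\tau$, some $\pi$ makes these maps satisfy (1) on $T$. Apply (F2) again to choose $\pi=\pi(\tau)$. ∎

Write $H_b=\{a:(a,b)\in H\}$ for the fibers of $H$.

**Lemma 9.** *If a compact semialgebraic relation $H$ has infinitely many distinct fibers, then it contains a continuous semialgebraic arc with $(a(u),b(v))\notin H$ for all $u<v$.*

**Proof.** By (F2) there is an infinite semialgebraic set of parameters $b$ with pairwise distinct fibers. It contains an injective continuous semialgebraic arc $b(v)$, $v\in(0,1)$. Let $I_a=\{v:(a,b(v))\in H\}$, which is closed in $(0,1)$.

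Consider the set of $u\in(0,1)$ that are boundary points of some $I_a$. If it missed an interval, the fibers $H_{b(v)}$ would be constant there. So it is infinite and, being semialgebraic, contains an interval. For $u$ in that interval, choose $a(u)$ semialgebraically so that $u$ is a boundary point of $I_{a(u)}$.

Then $u\in I_{a(u)}$, and $I_{a(u)}$ misses $(u,u+\ell(u))$ or $(u-\ell(u),u)$ for a semialgebraic $\ell(u)>0$. Pass to a closed subinterval on which the side is constant and $a,\ell$ are continuous. Reversing the parameter if necessary, assume it is the right side. Finally restrict to a subinterval shorter than $\min\ell$, and rescale it to $[0,1]$. ∎

A *$(\kappa,\lambda)$-configuration* of length $m$ consists of a frame and triples $(a_i,x_i,\rho_i)$, $i\le m$, with $\rho_i>0$, such that
$$a_i\in\mathrm{High}(x_i,\lambda\rho_i)\quad\text{for all }i,\qquad(a_j,b(x_i,\rho_i))\in\mathrm{Low}_\kappa\quad\text{for all }j<i.$$
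It remains a configuration when $\lambda$ decreases. Let $\Sigma_m$ be the following first-order sentence over $\mathbb Q$: for every $\kappa>0$ there is a $\lambda\ge1$ for which no $(\kappa,\lambda)$-configuration of length $m$ exists.

**Lemma 10.** *If $f$ contains no threshold, then $\Sigma_m$ holds for some $m\ge2$.*

**Proof.** By Lemmas 8 and 9, every limit relation has finitely many distinct fibers. The limit relations lie in one family, so by (F2) they all have fewer than $m$ distinct fibers, for a single $m\ge2$.

Suppose $\Sigma_m$ fails. Then for some $\kappa$ there are configurations of length $m$ with $\lambda\to\infty$. Along a subsequence, their $m$ pairs $(a_i,b(x_i,\rho_i))$ converge to pairs $(\bar a_i,\bar b_i)$. By Lemma 7 these lie in a limit relation $H$. For $j<i$ we have $(\bar a_j,\bar b_i)\in\mathrm{Low}_\kappa$, so $\bar a_j\in H_{\bar b_j}\setminus H_{\bar b_i}$. Thus $H$ has $m$ distinct fibers, a contradiction. ∎

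**Lemma 11.** *If $\Sigma_{m_0}$ holds for some $m_0\ge2$, then $f$ is concentrated.*

**Proof.** By (F2) and (F1), the $\lambda$ in $\Sigma_{m_0}$ can be taken to be at most $\kappa^{-C}$ for small $\kappa$. Put $c=1/(2C)$. For large $\lambda$ and $\kappa=\lambda^{-c}$, there is then no $(\kappa,\lambda/2)$-configuration of length $m_0$.

Let $S=(p_1,\dots,p_m)$ be a $\lambda$-ladder with $m\ge m_0$. As the frame take points of $S$ attaining the maximum volume $V(S)$, padded with repetitions. By Cramer's rule every $p_i$ has a coordinate vector $a_i$. Put $\rho_i=f(p_i,x_i)/\lambda$, so that $a_i\in\mathrm{High}(x_i,\lambda\rho_i/2)$.

Call a pair $j<i$ *bad* if, for some $l$,
$$|Q_l(p_j,x_i,\rho_i)|<\kappa\max_{p\in S}|Q_l(p,x_i,\rho_i)|.\tag{2}$$
The frame lies in $S$ and $f(p_j,x_i)<\rho_i$, so a pair that is not bad has $(a_j,b(x_i,\rho_i))\in\mathrm{Low}_\kappa$. Hence every set of $m_0$ indices contains a bad pair. By double counting there are at least $\binom m2/\binom{m_0}2\ge m^2/m_0^2$ bad pairs. So for some $i$ and $l$, inequality (2) holds for at least $m/(qm_0^2)$ indices $j$. These points form a $\kappa$-slab. ∎

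### 3.3 Algorithm for Sliding Windows

Fix an integer $\lambda\ge2$ and a bound $L\ge\max\{1,L(\lambda,\Delta)\}$. Consider points $p_1,\dots,p_n$, listed from newest to oldest, with positive integer weights $w_i$. The *depth* of $p_i$ is
$$N_i=\min_{x:\,f(p_i,x)>0}\ \sum\{w_j:\ j\le i,\ \lambda f(p_j,x)\ge f(p_i,x)\},$$
or $\infty$ if there is no such $x$. For all $t\ge i$ and all $x$,
$$w_if(p_i,x)\le\frac{\lambda w_i}{N_i}\sum_{j\le t}w_jf(p_j,x).\tag{3}$$

**Lemma 12.** $\sum_iw_i/N_i\le L\,(1+\ln\sum_iw_i)$.

**Proof.** Replace $p_i$ by $w_i$ consecutive copies. Each has depth at most $N_i$, so we may assume unit weights.

Consider the points of depth at most $t$, each with a minimizing query. Color them in order with $t$ colors, so that each point differs in color from the at most $t-1$ predecessors counted in its depth. Every color class is a $\lambda$-ladder, so there are at most $tL$ such points. The $r$-th smallest depth is therefore at least $r/L$. Sum over $r$. ∎

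Let $s=\lceil C\lambda^2L^2\epsilon^{-2}\log^5W\rceil$ for a large constant $C$.

---

**Algorithm 1: Coresets on sliding windows**

Divide the stream into epochs of $W$ points. Keep the buckets of the current and the previous epoch.

**When a point arrives:**
1. Put it, with weight one and its arrival time, in a new bucket of level $0$.
2. While the epoch has two buckets of equal level, replace them by one bucket of the next level, containing Reduce of their union.

**Reduce$(B)$:** while $|B|>s$, perform the following round.
1. Let $J$ consist of the $\lceil|B|/2\rceil$ points with the smallest $w_i/N_i$.
2. Split $J$ in two so that every set $\{i\in J:\ i\le t,\ w_if(p_i,x)>\theta\}$ is split with imbalance $O(\sqrt{s\log W})$.
3. Discard the larger part and double the weights in the other.

**Output:** the stored points that lie in the window.

---

**Lemma 13.** *Algorithm 1 deterministically maintains an $\epsilon$-coreset of the window. It stores $O(\lambda^2L^2\epsilon^{-2}\log^6W)$ points of $O(\log(W\Delta))$ bits each, and its update time is polynomial in $s$ and $h$.*

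**Proof.** Reduce receives at most $\min\{2s,W\}$ points. By (F4), the depths and the $|B|^{O(1)}$ sets in step 2 can be computed in polynomial time. A random split has the required imbalance by Hoeffding's inequality, and the method of conditional expectations finds one.

Each round removes at least a quarter of the points, so a call has at most three rounds. Levels are at most $\log W$. Hence weights are at most $W^3$, and $O(s\log W)$ points are stored.

Fix a round, an index $t$ and a query $x$, and let $G=\sum_{j\le t}w_jf(p_j,x)$. By (3) and Lemma 12, each $i\in J$ with $i\le t$ has $w_if(p_i,x)\le g$, where $g=O(\lambda L\log W/s)\,G$. If $\chi_i=\pm1$ records the split, the round changes $G$ by
$$\Big|\int_0^g\sum_{i\in J,\ i\le t}\chi_i\,\mathbf 1[w_if(p_i,x)>\theta]\,d\theta\Big|\le g\cdot O(\sqrt{s\log W})\le\frac{\epsilon}{6\log W}\,G.$$
The points of a bucket that arrived after any given time form a prefix $j\le t$. Relative errors do not grow under unions, and each point passes through at most $3\log W$ rounds. So the output has relative error at most $\epsilon$. ∎

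### 3.4 The Zero-One Law

**Lemma 14.** *If $f$ contains a threshold (a spike), then for every $m\ge2$ it has an $m^4$-ladder (an $m^4$-matching) $p_0,\dots,p_m$ of height $m^{O(1)}$.*

**Proof.** Let $g$ be a real-valued function, semialgebraic over $\mathbb Q$, and let $y$ have height $m^{O(1)}$. The number $g(y)$ is an isolated solution of the formula for the graph at $y$. It is therefore a root of a nonzero integer polynomial of bounded degree with coefficients $m^{O(1)}$. Hence $g(y)=0$ or $m^{-O(1)}\le|g(y)|\le m^{O(1)}$.

Where (1) is required, let $r(\tau,u,v)$ be the supremum of the radii $r\le1$ such that (1) survives moving each of its two points by at most $r$. This function is semialgebraic over $\mathbb Q$, and it is positive by continuity.

Take $\tau=m^{-4}$ and $u_i=(i+1)/(m+1)$ for $-1\le i\le m$. The points $p(\tau,u_i)$ have norm $m^{O(1)}$, and all the relevant radii are at least $m^{-O(1)}$. So the points can be rounded to height $m^{O(1)}$. Discard the point with $i=-1$, which serves only to ensure $f(p_0,x_0)>0$. ∎

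**Lemma 15.** *Let $m\le W$, and let $p_1,\dots,p_m$ be a $2A^2m$-ladder. Let $p_0$ satisfy $2A^2Wf(p_0,x_i)<f(p_i,x_i)$ for all $i\ge1$. Then $A$-approximating $f$ on these points takes $\Omega(m)$ bits, both on sliding windows and in the insertion-deletion model.*

**Proof.** For $j=m,\dots,1$, Alice streams $p_j$ if her $j$-th bit is one, and $p_0$ otherwise. Bob appends $W-i$ copies of $p_0$, which expires the positions $j>i$, and queries $x_i$. The cost is at least $f(p_i,x_i)$ if bit $i$ is one, and less than $f(p_i,x_i)/A^2$ otherwise. This solves the index problem.

In the insertion-deletion model, Alice inserts the $p_j$ whose bits are one, and Bob deletes those with $j>i$. No point is inserted twice. ∎

**Theorem 16.** *Let $f$ be a cost.*

1. *If $f$ contains no threshold, then a deterministic sliding window algorithm maintains an $\epsilon$-coreset while storing $2^{O(\sqrt{\log\Delta})}\epsilon^{-2}\log^6W$ points. Its update time is polynomial in this bound.*
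2. *If $f$ contains a threshold, then there is a $C$ such that for $\Delta\ge W^C$, every sliding window algorithm that $W$-approximates $f$ uses $\Omega(W)$ bits. The same holds for insertion-deletion streams of at most $2W$ updates.*
3. *There is an algorithm that decides, from a formula for $f$, which case holds.*

**Proof.** For part 1, Lemmas 10, 11 and 6 give $L(\lambda,\Delta)\le2^{O(1+h/\log\lambda)}$. Take $\lambda$ to be $\lceil2^{\sqrt h}\rceil$ plus a large constant, and apply Lemma 13. Part 2 follows from Lemmas 14 and 15 with $m=A=W$.

For part 3, note that a concentrated cost contains no threshold: Lemma 6 would bound the lengths of the ladders in Lemma 14 by a constant. With Lemmas 10 and 11, this shows that $f$ contains no threshold exactly when some $\Sigma_m$ holds. Enumerate the sentences $\Sigma_m$ and, in parallel, all formulas that might define a threshold. Test each with Tarski's procedure. Exactly one of the two searches succeeds. ∎

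### 3.5 The Range of the Tractable Case

The exponent in Theorem 16 cannot be improved. For $p=(s,t)$ and $x=(a,b,\theta)$ with $\theta>0$, define
$$f_*(p,x)=\frac{|t-as-b|+\theta}{|t-as-b|+\theta+(s-a)^2}.$$

**Theorem 17.** *The cost $f_*$ contains no threshold. For $\Delta=W^2$, every sliding window algorithm that $2$-approximates $f_*$ uses $2^{\Omega(\sqrt{\log\Delta})}$ bits.*

The division in $f_*$ is essential. Call a function *division-free* if it is built from terms $|Q(p,x)|$ by sums, products, minima, maxima and positive rational powers. Here each $Q$ is a polynomial in $p$ of fixed degree whose coefficients are arbitrary functions of $x$.

**Theorem 18.** *If a cost is within constant factors of a division-free function, then Algorithm 1, with a suitable constant $\lambda$, stores $O(\epsilon^{-2}\log^{C}\Delta\,\log^6W)$ points for a constant $C$. For a positive rational power of the distance to the nearest of $k$ flats in $\mathbb R^d$, one can take $C=2k(d+2)$.*

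Both theorems are proved in Appendix A. Theorem 18 also covers spheres, since the distance to a sphere with center $c$ and radius $r$ is within constant factors of $\min\{|Q|/r,|Q|^{1/2}\}$, where $Q=\|p-c\|_2^2-r^2$. The Huber and Tukey losses of a distance $y$ are within constant factors of $\min\{y^2,\theta y\}$ and $\min\{y^2,\theta^2\}$, so they are covered as well.

## 4 Geometric Coresets on Insertion-Only Streams

For matchings it is not enough to find infinitely many fibers in a limit relation. We extract a measure instead.

**Lemma 19.** *Suppose that, for some $\alpha>0$, the ratio $M(\lambda,\Delta)/\Delta^\alpha$ is unbounded in $\Delta$ for every $\lambda$. Then some limit relation $H$ carries a probability measure $\mu$ such that $(a,b')\notin H$ almost surely for independent samples $(a,b),(a',b')$ from $\mu$.*

**Proof.** For each integer $\nu\ge1$, take a $2\nu$-matching of height at most $\Delta_\nu$ and size at least $\nu\Delta_\nu^\alpha$. Necessarily $\Delta_\nu\to\infty$. Let $\beta=\alpha/C_1$, and let $S_\nu$ be a nonempty subset of the matching that maximizes $\log|S|-\beta\Psi(S)$. Comparison with the whole matching gives $|S_\nu|\ge\nu$. By Lemma 4 and maximality, every $\kappa$-slab of $S_\nu$ contains at most a fraction
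$$\eta_\nu(\kappa)=\max\{\Delta_\nu^{-\beta},(K\kappa)^\beta\}$$
of its points.

Choose a frame, coordinate vectors $a_i$ and levels $\rho_i$ for $S_\nu$ as in Lemma 11, and put $b_i=b(x_i,\rho_i)$. Let $\mu_\nu$ be the distribution of $(a_i,b_i)$ for a uniform index $i$. Along a subsequence, $\mu_\nu$ converges weakly to a probability measure $\mu$. By Lemma 7, $\mu$ is supported on a limit relation $H$.

For each $i$, at most a fraction $q\,\eta_\nu(\kappa)$ of the indices $j$ satisfy (2) for some $l$. All other $j\ne i$ have $(a_j,b_i)\in\mathrm{Low}_\kappa$. Since $\mathrm{Low}_\kappa$ is closed, in the limit $(a,b')\in\mathrm{Low}_\kappa$ with probability at least $1-q(K\kappa)^\beta$. Let $\kappa\to0$, and recall that $H$ is disjoint from $\mathrm{Low}$. ∎

**Lemma 20.** *A compact semialgebraic relation $H$ that carries such a measure contains a continuous semialgebraic arc with $(a(u),b(v))\notin H$ for all $u\ne v$.*

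The proof is in Appendix B. If the boundary of the relation is curved, we choose queries tangent to a curve of points. If it is flat, we find a cone of directions that avoids the relation near the diagonal.

**Theorem 21.** *Let $f$ be a cost, and consider insertion-only streams of at most $n$ points.*

1. *If $f$ contains no spike, then for every $\alpha>0$ a deterministic algorithm maintains an $\epsilon$-coreset while storing $O_\alpha(\Delta^\alpha\epsilon^{-2}\log^6n)$ points.*
2. *If $f$ contains a spike, then there is a $C$ such that for $\Delta\ge n^C$, every summary that $n$-approximates $f$ uses $\Omega(n)$ bits, even if it is built offline.*

**Proof.** Suppose there is no spike. By Lemmas 19, 20 and 8, some constant $\lambda$ has $M(\lambda,\Delta)=O(\Delta^{\alpha/2})$. Run Algorithm 1 with a single epoch of length $n$, dropping the condition $j\le i$ from the definition of depth. Then (3) holds with the sum taken over the whole bucket, which is all that is needed.

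In the proof of Lemma 12, each point of depth at most $t$ now names at most $t-1$ others that it must avoid. Every subgraph of the resulting graph has average degree at most $2t-2$, so $2t$ colors suffice. The color classes are matchings. Hence the analysis goes through with $L=\max\{1,2M(\lambda,\Delta)\}$.

For part 2, take the matching of Lemma 14 with $m=n$. Alice summarizes the points $p_j$, $j\ge1$, whose bits are one. Bob's query $x_i$ costs at least $f(p_i,x_i)$ or less than $f(p_i,x_i)/n^2$, according to bit $i$. ∎

## A Missing Proofs from Geometric Coresets on Sliding Windows

### A.1 Proof of Theorem 17

**There is no threshold.** As shown in the proof of Theorem 16, it suffices to prove that $f_*$ is concentrated. We take $D=1$, $c=1/5$ and $\eta=1/8$.

Consider a $\lambda$-ladder of length $m$, with $\lambda$ and $m$ large. Write $p_i=(s_i,t_i)$ and $x_i=(a_i,b_i,\theta_i)$, and put $Q_i(s,t)=t-a_is-b_i$ and $E_i=|Q_i|+\theta_i$. The ladder condition says that for $j<i$,
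$$\frac{(s_j-a_i)^2}{E_i(p_j)}>\lambda-1+\lambda\,\frac{(s_i-a_i)^2}{E_i(p_i)}.\tag{4}$$
Call $j<i$ *near* $i$ if $|s_j-a_i|\le\lambda^{1/4}|s_i-a_i|$, and *far* otherwise.

If $j$ is near $i$, then (4) gives $E_i(p_j)<\lambda^{-1/2}E_i(p_i)$, and hence $|Q_i(p_j)|<\lambda^{-1/2}|Q_i(p_i)|$. So we have the required slab if some $i$ has at least $m/8$ near predecessors. Assume that none does.

Let $R$ be the diameter of $\{s_1,\dots,s_m\}$. If $j$ is far from $i$, then $R>0$, and the triangle inequality and (4) give
$$|s_i-a_i|\le2\lambda^{-1/4}R,\qquad|s_j-a_i|\le2R,\qquad|Q_i(p_j)|\le8R^2/\lambda.$$
Any two indices $i,i'>m/2$ have at least $m/8$ common far predecessors. There are two cases.

- The values $s_i$ with $i>m/2$ lie in an interval of length $5\lambda^{-1/4}R$.
- Two such indices have $|a_i-a_{i'}|\ge\lambda^{-1/4}R$. Then $Q_i-Q_{i'}$ is an affine function of $s$ with slope $a_{i'}-a_i$. Its absolute value is at most $16R^2/\lambda$ at their common far predecessors. So those $s_j$ lie in an interval of length $32\lambda^{-3/4}R$.

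In either case let $s_0$ belong to the interval. The polynomial $s-s_0$ has absolute value at least $R/2$ somewhere on the ladder, so it defines the required slab.

**The lower bound.** Let $n=\lfloor\frac12\sqrt{\log W}\rfloor$ and $\xi=4^{-n}$. For $\omega\in\{0,1\}^n$ define
$$s=\sum_{k=1}^n\omega_k\xi^k,\qquad y=\sum_{k=1}^n\omega_k\xi^{2k},\qquad t=\frac{s^2+y}2.$$
Let $p_\omega=(s,t)$ and $x_\omega=(s,\ t-s^2,\ \xi^{2n+1})$. Then $f_*(p_\omega,x_\omega)=1$, and the points have height at most $2^{4n^2+1}\le W^2$.

Suppose $\omega'$ precedes $\omega$ lexicographically, and they first differ at position $k$. Then both $(s-s')^2$ and $y-y'$ equal $\xi^{2k}(1+O(\xi))$. The residual of $p_{\omega'}$ in the query $x_\omega$ is
$$t'-t-s(s'-s)=\tfrac12\big((s-s')^2-(y-y')\big)=O(\xi^{2k+1}).$$
Hence $f_*(p_{\omega'},x_\omega)=O(\xi)$, and the $m=2^n$ points form an $\Omega(m^2)$-ladder. The point $p_0=(W^2,0)$ costs $O(W^{-2})$ in every one of these queries. For large $W$, Lemma 15 applies with $A=2$. ∎

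### A.2 Proof of Theorem 18

Write $\asymp$ for equality up to constant factors. A sum of two nonnegative terms is within a factor of two of their maximum. Products and powers distribute over minima and maxima. So, by induction on the expression, there are integers $N,k$ and finitely many polynomials $Q_{ab}$ in $p$ with
$$f^N\asymp\min_{a\le k}\max_b|Q_{ab}(p,x)|.$$
Let $D$ bound their degrees, so that each is a linear form in $\phi(p)\in\mathbb R^K$. Put $\delta=3^{-kK}/2$, and let $\lambda$ be a large enough constant.

Take a $\lambda$-ladder and write $\phi_i=\phi(p_i)$. For each $i$ and $a$, select the $b$ that maximizes $|Q_{ab}(p_i,x_i)|$ and normalize that polynomial. This gives linear forms $\ell_i^a$ with
$$\ell_i^a(\phi_i)=1\ \text{ for all }a,\qquad\min_a|\ell_i^a(\phi_j)|\le\delta\ \text{ for all }j<i.$$
For fixed $i$ and $a$, the equation and those inequalities that $\ell_i^a$ satisfies form a feasible linear program with $K$ variables and $O(h)$-bit data. So we may assume that all coefficients of the forms, and all entries of the $\phi_i$, are at most $B=\Delta^{O(1)}$ in absolute value.

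We perform Gaussian elimination while passing to subsequences. After $t$ rounds we maintain four conditions.

1. $|\ell_i^a(\phi_i)-1|\le3^t\delta$ for all $a$, and $\min_a|\ell_i^a(\phi_j)|\le3^t\delta$ for $j<i$.
2. All coefficients are at most $3^tB$ in absolute value.
3. The first $n_a$ coefficients of every $\ell_i^a$ vanish, where $\sum_an_a=t$.
4. For each $a$, the next coefficients $c_i^a$ either all have absolute value at most $\delta/B$, or are nonzero with absolute values within a factor of two of one another.

Condition 4 is obtained by keeping the largest of $O(h)$ classes. We do this once for each $a$ at the start, and afterwards only for the $a$ whose forms have just changed.

In a round, if some $a$ satisfies the first alternative of condition 4, set all its $c_i^a$ to zero. This changes values by at most $\delta$. Otherwise let $m$ be the last index. For some $a$, at least a $1/k$ fraction of the other indices $j$ have $|\ell_m^a(\phi_j)|\le3^t\delta$. Keep only these indices, and replace each $\ell_i^a$ by
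$$\ell_i^a-(c_i^a/c_m^a)\,\ell_m^a.$$
Values at the retained points change by at most $2\cdot3^t\delta$. In both cases $n_a$ grows by one, and conditions 1–3 persist.

If some $n_a$ reaches $K$, condition 1 forces the sequence to be empty. So the sequence is exhausted within $kK$ rounds. Successive lengths satisfy $m_t\le O(h)(m_{t+1}+1)$, which gives $L(\lambda,\Delta)=O(h^{k(K+1)})$. Now apply Lemma 13.

For $k$ flats, the distance to each flat is within a constant factor of the largest absolute value of $d$ affine forms, so $K=d+1$. Taking a power of the distance only changes the constant $\lambda$. ∎

## B Missing Proofs from Geometric Coresets on Insertion-Only Streams

### B.1 Proof of Lemma 20

**Step 1: Coordinates.** The measure $\mu$ has no atom, since sampling the same atom twice would give a pair in $H$. Among the semialgebraic subsets of $H$ with positive measure, take one of least dimension $n$. Then $n\ge1$. By cell decomposition we may assume it is the image of an open set $U\subseteq\mathbb R^n$ under a semialgebraic homeomorphism $z\mapsto(a(z),b(z))$.

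Regard the restriction of $\mu$ as a measure on $U$. It vanishes on semialgebraic sets of dimension less than $n$. By Fubini's theorem, $\mu\otimes\mu$ vanishes on those of dimension less than $2n$. The relation
$$R=\{(z,z')\in U^2:\ (a(z),b(z'))\in H\}$$
is closed in $U^2$, contains the diagonal, and has measure zero. It suffices to find continuous semialgebraic arcs with
$$(z(u),z'(v))\in R\iff u=v.\tag{5}$$

Take finitely many pairwise nonproportional irreducible polynomials whose signs determine membership in $R$. Let $\Theta$ be the union of their zero sets. Let $\Theta_0$ be the set where two of them vanish, or where one vanishes together with its gradient. Coprime polynomials have a common zero set of codimension at least two, so $\dim\Theta_0\le2n-2$.

Call one of the polynomials *essential* if, near one of its zeros in $U^2\setminus\Theta_0$, exactly one side of its zero set lies in $R$. Let $Z$ be the union of the zero sets of the essential polynomials. We shall use the following fact.

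$(*)$ If $\Omega\subseteq U^2\setminus Z$ is open and connected, then $\Omega\setminus\Theta$ is contained in $R$ or disjoint from $R$.

Indeed, $\Omega\setminus\Theta_0$ is connected, and near each of its points membership in $R$ is constant off $\Theta$.

**Step 2: A curved boundary gives the arcs.** Let $P$ be an essential polynomial that involves both $z$ and $z'$. Its nonzero partial derivatives are coprime to it. So we can move its witnessing zero slightly until a $z$-derivative and a $z'$-derivative are both nonzero. Permute and negate the coordinates of $z$ as needed, and write $z=(w,y)$ with $y\in\mathbb R$. Since $R$ is closed, on a small box it has the form
$$y\le G(w,z').$$
Here $G$ is analytic and semialgebraic, and its gradient $\nabla'G$ in $z'$ is nonzero.

Suppose that $\nabla'G$ and $\nabla'\partial_{w_i}G$ are linearly independent at some $(w_0,z_0')$, for some $i$. Put
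$$y(u)=G(w_0+ue_i,z_0')+u^2,\qquad z(u)=(w_0+ue_i,\ y(u)),\qquad\Gamma(u,z')=y(u)-G(w_0+ue_i,z').$$
At $(0,z_0')$ we have $\Gamma=\Gamma_u=0$ and $\Gamma_{uu}=2$, and the map $z'\mapsto(\Gamma,\Gamma_u)$ has rank two. The implicit function theorem gives a continuous semialgebraic arc $z'(v)$ through $z_0'$ with $\Gamma(v,z'(v))=\Gamma_u(v,z'(v))=0$. Strict convexity in $u$ gives $\Gamma(u,z'(v))>0$ for small $u\ne v$. This is (5).

**Step 3: Otherwise the boundary consists of level sets.** We may now assume that for every such $P$ these gradients are dependent throughout its box. Then the direction of $\nabla'G$ does not depend on $w$. Fix $w_0$ and put $g'(z')=G(w_0,z')$. Locally $G$ is constant on the level sets of $g'$, so $G=\hat G(w,g'(z'))$, where $\hat G$ has a nonzero derivative in its last argument. Solving $y=\hat G(w,t)$ for $t=g(z)$ shows that an open piece of the hypersurface $P=0$ has the form
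$$g(z)=g'(z'),$$
with $g$ and $g'$ nonconstant, analytic and semialgebraic.

We transport this description to the diagonal. Let $Y(z,t)$ and $Y'(z',t)$ be irreducible polynomials with $Y(z,g(z))=0$ and $Y'(z',g'(z'))=0$. They are coprime, because $Y$ involves $z$ and $Y'$ does not. So their resultant in $t$ is a nonzero polynomial. It vanishes on a $(2n-1)$-dimensional piece of $P=0$, and is therefore divisible by $P$.

Choose a ball $U_0\subseteq U$ of positive measure that avoids the zeros of the leading coefficients and discriminants of all these $Y$ and $Y'$. Let it also avoid the zeros of the essential polynomials that involve only $z$ or only $z'$. On $U_0$ the complex roots $\zeta_j(z)$ of $Y$ and $\zeta_k'(z')$ of $Y'$ are analytic, with semialgebraic real and imaginary parts. No $\zeta_j$ is constant, for otherwise a polynomial in $t$ alone would divide $Y$. On $U_0^2$, the equation $P=0$ implies $\zeta_j(z)=\zeta_k'(z')$ for some $j,k$. Taking a nonconstant real or imaginary part of each $\zeta_j$, we obtain
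$$Z\cap U_0^2\subseteq\bigcup_l\{g_l(z)=g_l'(z')\}$$
for finitely many analytic semialgebraic functions, with every $g_l$ nonconstant.

Choose $z_0\in U_0$ in the support of $\mu$ such that:

- $g_l(z_0)\ne g_l'(z_0)$ unless $g_l\equiv g_l'$;
- every subfamily of the differentials $dg_l$ has constant rank near $z_0$.

These requirements exclude only a set of dimension less than $n$. Discard the indices with $g_l\not\equiv g_l'$. On a small ball $U_1$ around $z_0$ we then have
$$Z\cap U_1^2\subseteq Z':=\bigcup_l\{g_l(z)=g_l(z')\}.$$

**Step 4: A free cone of directions.** The set $R\cup\Theta\cup Z'$ has measure zero. So there are pairs $(z,z')$ tending to $(z_0,z_0)$ such that neither $(z,z')$ nor $(z',z)$ lies in it. Passing to a subsequence and negating some of the $g_l$, assume that $g_l(z')>g_l(z)$ for all $l$ and all these pairs.

We claim that some nonzero vector $c_1$ has $dg_l(z_0)c_1>0$ for all $l$. If not, Gordan's theorem gives a nonempty subfamily of the $dg_l(z_0)$ with a strictly positive linear dependence. Take a minimal one, say $l=1,\dots,k$. Its dependence is unique up to scaling, since a second one could be used to shrink the subfamily. If $k=1$, then $dg_1$ vanishes near $z_0$, so $g_1$ is constant, which is false. If $k>1$, the constant rank theorem gives $g_1=\Phi(g_2,\dots,g_k)$ near $z_0$, with all partial derivatives of $\Phi$ negative. Then the $g_l$ cannot all increase from $z$ to $z'$. This proves the claim.

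Shrink $U_1$, and choose an open convex cone $\mathcal C\ni c_1$, so that $dg_l(y)c>0$ for all $l$, all $y\in U_1$ and all $c\in\mathcal C$. The convex open set
$$\Omega=\{(y,y')\in U_1^2:\ y'-y\in\mathcal C\}$$
avoids $Z'$. Fix $t_0>0$ with $z_0+t_0c_1\in U_1$. For one of our pairs close enough to $(z_0,z_0)$, the path $(z,z'+tc_1)$, $0\le t\le t_0$, stays in $U_1^2\setminus Z'$ and ends in $\Omega$. By $(*)$, applied to the component of $U_1^2\setminus Z'$ containing this path, $\Omega\setminus\Theta$ is disjoint from $R$. Since $Z'$ is symmetric and $(z',z)\notin R\cup\Theta$, the same holds for the mirror image of $\Omega$.

**Step 5: The arc.** Extend $c_1$ to a basis $c_1,\dots,c_n$. Let the integer $E\ge2$ exceed the degrees of the polynomials defining $\Theta$, and put
$$\gamma(u)=z_0+\sum_{k=1}^nu^{E^{k-1}}c_k.$$
For small $u$ the derivative of $\gamma$ lies in $\mathcal C$. Hence $(\gamma(u),\gamma(v))\in\Omega$ for small $u<v$.

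In the coordinates of this basis, centered at $z_0$, distinct monomials of degree less than $E$ become distinct powers of $u$. So the product of the polynomials defining $\Theta$, evaluated at $(\gamma(u),\gamma(v))$, is a nonzero polynomial. Write it as $(u-v)^rT(u,v)$ with $T(u,u)\not\equiv0$, and choose a short interval $I$ near zero with $T\ne0$ on $I^2$.

For distinct $u,v\in I$, the pair $(\gamma(u),\gamma(v))$ avoids $\Theta$ and lies in $\Omega$ or its mirror image. It is therefore not in $R$. Since $R$ contains the diagonal, (5) holds with $z=z'=\gamma$. ∎
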